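# PARAMETER ESTIMATION FROM NON-GAUSSIAN ROWS: AN ASYMPTOTICALLY EXACT GAUSSIAN REDUCTION UNDER UNIFORM INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-max and regularized estimators when the number of parameters is at most proportional to the number of observations. The rows of the data are independent and identically distributed, and we assume only that the squares of their one-dimensional marginals are uniformly integrable. We allow any nonnegative continuous loss of at most quadratic growth, any continuous penalty, and any compact constraint set of bounded radius, convex or not. The optimal cost is shown to be asymptotically equal to that of a constrained problem in which the true rows act only on an optimally chosen deterministic anchor, while rows from a Gaussian mixture act on the deviation from the anchor. No central limit theorem for the rows is assumed. For convex problems, the anchor is the mean of the estimate and the extra constraint disappears. Under strong convexity, the reduction also determines every Lipschitz statistic of the solution. We apply the result to min-max estimation with bounded data uncertainties.

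**Key words.** Min-max estimation, regularized least-squares, empirical risk minimization, universality, Gaussian mixtures, conditional central limit theorem.

**AMS subject classifications.** 60B20, 60F05, 62J07, 65F20, 93E24

## 1. Introduction

An estimate that is defined by optimizing over the data is useful to the extent that its behavior can be predicted when the data are random. Consider the min-max estimate of Chandrasekaran, Golub, Gu, and Sayed [1], obtained independently by El Ghaoui and Lebret [7]. It minimizes the largest residual over all perturbations of $A\in\mathbf R^{m\times n}$ of spectral norm at most $\eta$, which amounts to solving

$$\min_x\ \|Ax-b\|+\eta\|x\|. \tag{1.1}$$

The first question left open in [1] concerns the statistical properties of this solution. When $n$ is comparable to $m$, the estimate depends appreciably on every observation and classical asymptotics do not apply. The same difficulty arises for other models of uncertainty, which lead to other losses and penalties.

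For Gaussian rows and convex costs, exact predictions are provided by the convex Gaussian min-max theorem [16]. Much work has gone into transferring Gaussian predictions to other data, such as matrices with independent entries [10] and random feature models [11]. The general theorem of Montanari and Saeed [13] also covers nonconvex costs. It assumes that the rows are sub-Gaussian and that their projections obey a central limit theorem, uniformly over a symmetric convex set of parameters. The extension to mixtures in [3] assumes such a limit theorem within each component.

These hypotheses can fail, and the Gaussian prediction can fail with them [8, 20]. Corrections are known for particular models, including linear factor mixtures [12] and random features in a quadratic scaling regime [17]. For convex problems with concentrated data, a heuristic extension of the Gaussian min-max theorem in [19] predicts that the mean of the estimate acts on the true row, while its fluctuation contributes Gaussian noise.

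In this paper we prove a corrected Gaussian reduction that requires no model for the coordinates of a row. It holds for independent, identically distributed rows of dimension $O(m)$ whose squared marginals are uniformly integrable. It gives an asymptotic equality, and it covers nonconvex costs on bounded sets. In the convex case it proves a decomposition of the kind predicted in [19], without a concentration hypothesis on the rows.

The main step is to prove the central limit theorem that is needed. We show that *any* bounded random vector, conditioned on a very noisy observation of itself, has a nearly Gaussian projection on a typical independent row. A small change in the cost then makes the conditioning harmless.

The solution of the general problem is stated in Sec. 3.6. Convex costs and problem (1.1) are treated in Sec. 4. All results are asymptotic, and we obtain no rates.

## 2. Problem Formulation

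We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Limits are taken as $m\to\infty$, possibly along a subsequence. All objects may depend on $m$ unless they are said to be fixed.

A random vector $y$ is *admissible* if its dimension is $O(m)$ and

$$\lim_{L\to\infty}\ \sup_m\ \sup_{\|v\|=1}\ E\big[(v^Ty)^2;\ (v^Ty)^2>L\big]=0. \tag{2.1}$$

A uniform bound on the marginal moments of some order greater than two suffices. The vector need not be centered. Sums of admissible vectors are admissible, whatever their dependence. We use $\kappa$ for a fixed bound on $\|Eyy^T\|_{\rm op}$ for the vectors under discussion.

Let $z_1,\dots,z_m$ be independent copies of an admissible $z\in\mathbf R^d$, and consider the cost

$$\mathcal L(X)=\frac1m\sum_{j=1}^m\ell(X^Tz_j)+\rho(X),\qquad X\in T. \tag{2.2}$$

The following are standing assumptions.

- The integer $p$ and the radius $R$ are fixed, and $T$ is a nonempty compact subset of $\mathcal B=\{X\in\mathbf R^{d\times p}:\|X\|\le R\}$.
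- The loss $\ell:\mathbf R^p\to[0,\infty)$ is fixed and continuous, and $\ell(u)=O(1+\|u\|^2)$.
- The penalty $\rho$ is continuous on $T$. No bound on it that is uniform in $m$ is required.

Regression corresponds to $z=(a,b)$ and $X=(x,-1)$. Further columns of $X$ accommodate labels and several indices. For example, if each row of the perturbation of $A$ is bounded by $\eta$ in some norm, the worst squared residual is $\sum_j(|a_j^Tx-b_j|+\eta\|x\|_*)^2$, where $\|\cdot\|_*$ is the dual norm. Append the constant 1 to $z$ and let a second column of $X$ carry the number $\eta\|x\|_*$. On sets where $X$ is bounded, this gives a cost of the form (2.2).

**PROBLEM 1.** *Given the distribution of $z$, find a conditionally Gaussian problem that has asymptotically the same optimal value as (2.2) and, if possible, the same statistics of the solution.*

The answer has three ingredients. First, a random variable $c$ with $o(\sqrt m)$ possible values is a *type* for $z$ if, with $\Sigma_c=E[zz^T\mid c]$,

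$$\sup_{\|Q\|\le1}E\big|z^TQz-\operatorname{tr}(\Sigma_cQ)\big|=o(\sqrt m). \tag{2.3}$$

We shall see that a type always exists. Given $(z,c)$, let $g$ have distribution $N(0,\Sigma_c)$, and let $(z_j,c_j,g_j)$ be independent copies of $(z,c,g)$.

Second, for a deterministic *anchor* $\Theta\in\mathcal B$, define

$$\mathcal L_\Theta(X)=\frac1m\sum_{j=1}^m\ell\big(\Theta^Tz_j+(X-\Theta)^Tg_j\big)+\rho(X). \tag{2.4}$$

Conditionally on the $(z_j,c_j)$, this is a problem with independent Gaussian rows and known offsets.

Third, we measure how well the anchored model reproduces the distribution of a single score $X^Tz$. With $\pi$ the standard Gaussian measure on $\mathbf R^p$, let

$$D_\Theta(X)=\int E\Big|E\big[e^{it^TX^Tz}-e^{it^T(\Theta^Tz+(X-\Theta)^Tg)}\,\big|\,c\big]\Big|\,d\pi(t), \tag{2.5}$$

and set $T_\Theta^\epsilon=\{X\in T:D_\Theta(X)\le\epsilon\}$. The integrand is Lipschitz in $t$, and $D_\Theta$ is Lipschitz in $X$, with constants independent of $m$. In particular, $T_\Theta^\epsilon$ is a deterministic compact set.

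### 2.1. An Interpretation

Let $z$ consist of independent random signs. A constant $c$ is then a type, and $g$ is standard Gaussian. If $x$ has one large coordinate and many small ones, then $x^Tz$ is approximately a multiple of a sign plus an independent Gaussian variable. The anchor retains the first part, and $g$ supplies the second. The non-Gaussian directions $e_1,\dots,e_d$ span the whole space, so no small subspace contains them all.

Now take $T=\{e_1\}$, $\rho=0$, and $\ell(u)=|u|$. The true cost is 1, while the cost with $\Theta=0$ tends to $\sqrt{2/\pi}$. An anchor is therefore necessary. The example also shows that minimizing over anchors requires the constraint $X\in T_\Theta^\epsilon$.

The anchor is chosen before the data are drawn. All of the fitting to the sample is thus carried out against Gaussian rows.

## 3. Reducing the Estimation Problem to a Gaussian Problem

To treat (2.2) and (2.4) together, we use the word *row* for a pair $(y,h)$ of admissible vectors in $\mathbf R^d$ and $\mathbf R^p$. Its score is $S(X)=X^Ty+h$. The two cases of interest are $(z,0)$ and $(g,\Theta^T(z-g))$. In Secs. 3.2–3.5, $\mathcal L$ denotes the cost $m^{-1}\sum_j\ell(S_j(X))+\rho(X)$ formed from independent copies of a general row.

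We use three known facts. Let $X$ be a bounded random vector and let $O=\sqrt\gamma X+N$, where $N$ is standard Gaussian and independent of all other variables. Write $M=E[X\mid O]$ and $C=\operatorname{Cov}(X\mid O)$, and let $I$ denote mutual information.

- **(F1)** For any $W$, both $I(W;O)$ and $I(X;O\mid W)$ are at most $\gamma E\|X\|^2/2$.
- **(F2)** $\frac{d}{d\gamma}E\operatorname{tr}C=-E\|C\|^2$; see [5, 15].
- **(F3)** Suppose $W$ has at most $m$ independent components, and changing one of them changes $F(o,W)$ by at most $L/m$. With $\bar F(o)=EF(o,W)$, any random variable $O$ satisfies
$$|EF(O,W)-E\bar F(O)|\le L\sqrt{I(W;O)/(2m)}.$$
This is the information inequality of [18], combined with the bounded differences inequality.

### 3.1. Existence of Types

The following argument is in the spirit of the weak regularity lemma [9].

**LEMMA 3.1.** *Every admissible $z$ has a type that is a function of $z$, and the number of its values may be taken to grow arbitrarily slowly. For any type $c$, we have $E\|\Sigma_c\|_{\rm op}=o(\sqrt m)$, the vector $g$ is admissible, and $c$ is also a type for $g$.*

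*Proof.* Fix $\epsilon>0$. It suffices to consider symmetric $Q$ with $\|Q\|\le1$. The absolute values of the eigenvalues of $Q$ sum to at most $\sqrt d$, and $P(\|z\|^2>Lm)=O(1/L)$. Hence, by (2.1), for a large fixed $L$ the vector $\bar z=z\mathbf 1\{\|z\|^2\le Lm\}$ satisfies
$$E|z^TQz-\bar z^TQ\bar z|\le\epsilon\sqrt m.$$

Let $\mathcal T$ map $Q$ to the function $\bar z^TQ\bar z/\sqrt m\in L^2$. The operator $\mathcal T\mathcal T^*$ has kernel $k(z,z')=(\bar z^T\bar z')^2/m$, so its norm is at most $L\kappa$ by the Schur test. By the same test and (2.1), the kernel $k\mathbf 1\{k>K\}$ has operator norm at most $\epsilon^2/2$ for a large fixed $K$. The remaining kernel has Hilbert–Schmidt norm at most $K$. Consequently, at most $4K^2/\epsilon^4$ eigenvalues of $\mathcal T\mathcal T^*$ exceed $\epsilon^2$.

Every $\mathcal TQ$ is therefore within $\epsilon$ in $L^2$ of a combination of the corresponding unit eigenfunctions, with coefficients bounded by $\sqrt{L\kappa}$. Truncate and round these eigenfunctions so that every such combination changes by at most $\epsilon$ in $L^1$. Let $c$ be the list of rounded values. The number of possible lists is bounded independently of $m$.

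Now $z^TQz/\sqrt m$ is within $3\epsilon$ in $L^1$ of a function of $c$, and hence within $6\epsilon$ of its conditional mean. Letting $\epsilon$ decrease slowly with $m$ proves the first assertion.

For any type, $E\|\Sigma_c\|_{\rm op}=\sum_k\|E[zz^T;c=k]\|_{\rm op}=o(\sqrt m)$, because each term is at most $\kappa$. The variable $(v^Tg)^2$ is distributed as $E[(v^Tz)^2\mid c]$ times an independent $\chi_1^2$ variable, so $g$ is admissible. Finally, the conditional standard deviation of $g^TQg$ is at most $\sqrt2\|\Sigma_c\|_{\rm op}$, which gives (2.3) for $g$. □

### 3.2. Stability of the Optimal Value

Write $\operatorname{val}(\rho)=\min_T\mathcal L$. Minimizers are always chosen measurably.

**LEMMA 3.2.** *The following statements hold uniformly in $T$ and $\rho$.*

(a) *Replacing $\ell$ by the bounded loss $\ell_L=\ell/(1+\ell/L)$ lowers $\operatorname{val}$ by an amount whose mean is at most $\epsilon_L$. Here $\epsilon_L$ is independent of $m$ and tends to zero as $L\to\infty$.*

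(b) *$E|\operatorname{val}-E\operatorname{val}|\to0$.*

(c) *There is a function $e(\delta)$, tending to zero with $\delta$, with the following property. Suppose $O$ has mutual information at most $\delta m$ with the rows, $\rho_o$ is a measurable family of uniformly bounded perturbations of $\rho$, and $\bar v(o)=E\operatorname{val}(\rho_o)$. Then*
$$E\operatorname{val}(\rho_O)\ge E\bar v(O)-e(\delta).$$

(d) *If $\ell$ is bounded and $\epsilon>0$ is fixed, then $T$ has a deterministic subset of cardinality $e^{O(m)}$ on which the expected minimum is at most $E\operatorname{val}+\epsilon$. One subset can serve for two given row distributions.*

*Proof.* Let $\hat X$ minimize the cost with loss $\ell_L$, and let $\hat X_j$ minimize the same cost with its $j$th term deleted. Adding the two optimality inequalities gives $\ell_L(S_j(\hat X))\le\ell_L(S_j(\hat X_j))$. Since $\ell_L$ is a strictly increasing function of $\ell$, the same inequality holds for $\ell$, and then for $\ell-\ell_L=\ell^2/(L+\ell)$. As $\hat X_j$ is independent of row $j$, part (a) holds with
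$$\epsilon_L=\sup_m\sup_{X\in\mathcal B}E(\ell-\ell_L)(S(X)),$$
which tends to zero by (2.1).

Changing one row changes the truncated value by at most $L/m$, so its variance is $O(L^2/m)$. This proves (b). Part (c) follows from (a) and (F3), with $e(\delta)=\inf_L(\epsilon_L+L\sqrt{\delta/2})$.

For (d), cover $\mathcal B$ by $(1+2R/\zeta)^{dp}$ closed balls of radius $\zeta$. In each ball that meets $T$, select a point of $T$ that minimizes $\rho$ there. Symmetrization and contraction give
$$E\sup_{\|v\|\le1}\frac1m\sum_j|v^Ty_j|\le\sqrt\kappa\,\big(1+2\sqrt{d/m}\big).$$
Since $\ell$ is bounded and continuous, for each $\epsilon'>0$ there is a $K$ such that
$$|\ell(u)-\ell(u')|\le\epsilon'(1+\|u\|)+K\|u-u'\|.$$
Passing to the selected points thus costs $O(\epsilon'+K\zeta)$ in expectation. Choose $\epsilon'$ small and then $\zeta$ small. □

### 3.3. A Conditional Central Limit Theorem

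Let $X$ be any random vector of dimension $O(m)$ whose norm is at most a fixed $R_0$. Fix $\delta>0$. By (F2), we can choose $\gamma$ so that

$$\delta m\le\gamma\le2\delta m,\qquad E\|C\|^2\le\frac{R_0^2}{\delta m}. \tag{3.1}$$

Decomposing a distribution by means of a weak Gaussian observation is an idea from [5, 6]. Classical results on Gaussian projections, such as [4], use uniformly distributed directions. The next lemma allows any admissible distribution of directions.

**LEMMA 3.3.** *Assume (3.1), and let $w$ be admissible and independent of $(X,O)$. Then*
$$E\Big|E[e^{iw^TX}\mid O,w]-e^{iw^TM-w^TCw/2}\Big|\to0.$$

*Proof.* The expression under the expectation is bounded, and $P(\|w\|^2>Lm)=O(1/L)$. We may therefore replace $w$ by $w\mathbf 1\{\|w\|^2\le Lm\}$, with $L$ fixed. Next append $m$ zeros to $X$ and $m$ independent random signs to $w$. This does not affect the assertion, and it ensures that $u=w/\sqrt m$ satisfies $1\le\|u\|^2\le L+1$.

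By (2.1) and the boundedness of $u$,
$$m\sup_{\|v\|=1}E|u^Tv|^3=\sup_{\|v\|=1}E\big[(w^Tv)^2\,|u^Tv|\big]\to0.$$
The second-moment matrix of $u^{\otimes3}$ has the same norm as the integral operator with kernel $(u^Tu')^3$. By the Schur test, there are thus numbers $\tau_m\to0$ such that, for every vector $v$ and every tensor $\mathcal A$ of order three,

$$E(u^Tv)^2\le\frac\kappa m\|v\|^2,\qquad E\langle\mathcal A,u^{\otimes3}\rangle^2\le\frac{\tau_m}m\|\mathcal A\|^2. \tag{3.2}$$

Regard $M$ as a function of the observation. For fixed $X$, define the smooth vector field $V(N)=\sqrt m\,M(\sqrt\gamma X+N)$. Its Jacobian is $\sqrt{m\gamma}\,C$, so $E\|\nabla V\|^2\le2R_0^2m$.

Expand $V=\sum_kV_k$ in Hermite polynomials of $N$, where $V_k$ is the component of degree $k$, and set $s_k=E\|V_k\|^2$. Then
$$\sum_kks_k=E\|\nabla V\|^2,\qquad E\|\nabla^2V_k\|^2=k(k-1)s_k.$$

Let $\Pi_u$ be the orthogonal projection, in Gaussian $L^2$, onto the functions that are affine along lines parallel to $u$. A Hermite basis having $u/\|u\|$ as a coordinate direction shows that $\Pi_u$ preserves each degree. Since $\|u\|\ge1$, it also shows that $\|f-\Pi_uf\|_{L^2}\le\|\partial_u^2f\|_{L^2}$. The two bounds in (3.2) therefore give
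$$E\big|(1-\Pi_u)(u^TV_k)\big|^2\le\frac{\min\{\kappa,\ \tau_mk(k-1)\}}m\,s_k\le\frac{\sqrt{\kappa\tau_m}}m\,ks_k.$$
Summing over $k$, we find that the remainder $r=(1-\Pi_u)(u^TV)$ satisfies

$$E\,r(N)^2\le2R_0^2\sqrt{\kappa\tau_m}\to0. \tag{3.3}$$

For $|s|\le1$, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$E|r(N+su)|\le e^{(L+1)/2}\big(E\,r(N)^2\big)^{1/2}.$$
Thus the distance in $L^1[-1,1]$ from $s\mapsto w^TM(O+su)$ to the affine functions tends to zero in probability.

Let $\Lambda(s)=\log E[e^{sw^TX}\mid O,w]$. By Bayes' formula,
$$w^TM(O+su)=\Lambda'\big(s\sqrt{\gamma/m}\big).$$
On integrating, we obtain random $\lambda_1,\lambda_2$ for which

$$\sup_{|s|\le\sqrt\delta}\big|\Lambda(s)-\lambda_1s-\lambda_2s^2/2\big|\to0\quad\text{in probability}. \tag{3.4}$$

The conditional variance $w^TCw$ is bounded in probability, since its mean is at most $\kappa R_0^2$.

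It remains to verify a deterministic statement: if variables $Y_m$ have bounded variances and cumulant generating functions satisfying (3.4) with deterministic coefficients, then
$$Ee^{iY_m}-e^{iEY_m-\operatorname{Var}(Y_m)/2}\to0.$$
By translation, assume $\lambda_1=0$. Convexity gives $\liminf\lambda_2\ge0$. If $\lambda_2\to\infty$ along a subsequence, the moment generating function of $Y_m/\sqrt{\lambda_2}$ tends to $e^{s^2/2}$. Its variance then tends to one, which is impossible. Along any subsequence on which $\lambda_2$ converges, the moment generating functions converge near zero to that of a possibly degenerate Gaussian law. The distributions and their moments then converge, and the statement follows. □

We say that a bounded random matrix $X$ is *pinned* at a deterministic matrix $\Theta$ if

$$\lim_{\delta\to0}\ \limsup_m\ \sup_{\gamma\le2\delta m}E\|M-\Theta\|^2=0. \tag{3.5}$$

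Pinning does not require $X$ to be close to $\Theta$. It requires only that a weak observation reveal little about $X-\Theta$.

**LEMMA 3.4.** *Fix $r\ge1$, $\delta>0$, and $t=(t_1,\dots,t_r)\in\mathbf R^{pr}$, and put $\bar t=\sum_lt_l$. Let $X=[X_1\cdots X_r]$, with $X_l\in\mathcal B$, be independent of $(y,h,c)$, where $c$ is a type for $y$. Choose $O$ as in (3.1), and define*
$$v_t=\operatorname{tr}\big(\Sigma_c\operatorname{Cov}(Xt\mid O)\big)\ge0.$$
*Then $Ev_t\le\kappa rR^2\|t\|^2$ and, for any deterministic $\Theta\in\mathcal B$,*

$$\begin{aligned}&E\Big|E\big[e^{i\sum_lt_l^TS(X_l)}\mid c,X\big]-e^{-v_t/2}E\big[e^{i\bar t^TS(\Theta)}\mid c\big]\Big|\\&\qquad\le\sqrt\kappa\,\|t\|\,\big(E\|M-[\Theta\cdots\Theta]\|^2\big)^{1/2}+o(1).\end{aligned} \tag{3.6}$$

*In particular, if $X\in\mathcal B$ is pinned at $\Theta$, then $ED_\Theta(X)\to0$.*

*Proof.* Let $Q=\operatorname{Cov}(Xt\mid O)$. Then $\operatorname{tr}Q\le rR^2\|t\|^2$, which gives the bound on $Ev_t$. Also, $\|Q\|\le\|t\|^2\|C\|$, so $E\|Q\|=O(m^{-1/2})$.

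Identify matrices with vectors, let $w=yt^T$, and put
$$k(w)=e^{i\langle w,M\rangle-\langle w,Cw\rangle/2},\qquad U=e^{i\bar t^Th}\big(e^{i\langle w,X\rangle}-k(w)\big).$$
Let $(y',h')$ be a conditionally independent copy of $(y,h)$ given $c$, and define $w',U'$ accordingly. Then
$$E\big|E[U\mid c,X,O]\big|^2=E\,U\overline{U'}.$$
Condition the right-hand side on the two rows and on $O$, and apply Lemma 3.3 to $w$, $w'$, and $w-w'$. This yields
$$|E\,U\overline{U'}|\le E\big|k(w-w')-k(w)\overline{k(w')}\big|+o(1)\le E|y^TQy'|+o(1).$$
The last expectation is at most $E\|\Sigma_c\|_{\rm op}\cdot E\|Q\|$, which tends to zero by Lemma 3.1.

We may therefore replace $e^{i\langle w,X\rangle}$ by $k(w)$ in the first term of (3.6). By (2.3), replacing $\langle w,Cw\rangle=y^TQy$ by $v_t$ costs $o(1)$. Replacing $M$ by $[\Theta\cdots\Theta]$ costs at most the first term on the right of (3.6). This proves (3.6).

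For the last assertion, apply (3.6) with $r=1$ to the rows $(z,0)$ and $(g,\Theta^T(z-g))$. They have the same $v_t$ and the same score at $\Theta$. Let $m\to\infty$ and then $\delta\to0$, and integrate over $t$ by dominated convergence. □

### 3.4. Pinning the Minimizer

We now add a small quadratic penalty and optimize its center. Optimality of the center will force (3.5). Optimizing an auxiliary parameter in order to obtain regularity is a device familiar from the contact-point arguments of [14].

For finite $T$ and fixed $\beta,\epsilon>0$, define

$$F(\Theta)=-\frac1{\beta m}\log\sum_{X\in T}\exp\big(-\beta m[\mathcal L(X)+\epsilon\|X-\Theta\|^2]\big). \tag{3.7}$$

The *Gibbs measure* assigns to each $X$ a probability proportional to its term in this sum.

**LEMMA 3.5.** (a) *Fix $\epsilon>0$, and let $\Theta\in\mathcal B$ minimize $E\min_T[\mathcal L(X)+\epsilon\|X-\Theta\|^2]$. Then a minimizer of the expression in brackets is pinned at $\Theta$.*

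(b) *Let $T$ be finite and $\ell$ bounded. Let the sum in $\mathcal L$ contain at most $m$ independent rows, not necessarily identically distributed. Suppose $\Theta$ minimizes $EF$ over $\mathcal B$ to within $o(1)$. If $X_1,\dots,X_r$ are conditionally independent draws from the Gibbs measure, with $r$ fixed, then $[X_1\cdots X_r]$ is pinned at $[\Theta\cdots\Theta]$.*

(c) *If $T$, $\ell$, and $\rho-\mu\|\cdot\|^2/2$ are convex for a fixed $\mu>0$, then the minimizer $\hat X$ of $\mathcal L$ is pinned at $E\hat X$.*

*Proof.* In each case, let $O$ be an observation of the matrix in question, with $\gamma\le2\delta m$.

(a) Replace the center $\Theta$ by $M\in\mathcal B$, and use the old minimizer as a trial point. The expected minimum decreases by at least $\epsilon E\|M-\Theta\|^2$. By (F1), Lemma 3.2(c), and the choice of $\Theta$, it can decrease by at most $e(\delta R^2)$.

(b) Recall that $F(\Theta')$ is the minimum, over probability measures $\nu$ on $T$, of
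$$\int[\mathcal L(X)+\epsilon\|X-\Theta'\|^2]\,d\nu-\frac{\operatorname{entropy}(\nu)}{\beta m},$$
and that the Gibbs measure attains it. Take $\Theta'=M_1=E[X_1\mid O]$, and let $\nu$ be the distribution of $X_1$ given $O$ and the rows $W$. This gives
$$EF(M_1)\le EF(\Theta)-\epsilon E\|M_1-\Theta\|^2+\frac{I(X_1;O\mid W)}{\beta m}.$$
By (F1), the last term is $O(\delta)$. By (F1), (F3), and the choice of $\Theta$, the left-hand side is at least $EF(\Theta)-O(\sqrt\delta)-o(1)$. The same argument applies to each $X_l$.

(c) Let $f(B)=\min_T[\mathcal L(X)+\langle B,X\rangle]$. Strong convexity gives

$$f(0)+\langle B,\hat X\rangle-\frac{\|B\|^2}{2\mu}\le f(B)\le f(0)+\langle B,\hat X\rangle. \tag{3.8}$$

Apply Lemma 3.2(c) with $B=-\mu(M-E\hat X)$. Together with (3.8), it yields
$$E\langle B,M\rangle\ge E\langle B,E\hat X\rangle-\frac{E\|B\|^2}{2\mu}-e(\delta R^2).$$
That is, $\frac\mu2E\|M-E\hat X\|^2\le e(\delta R^2)$. □

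### 3.5. Exchanging the Rows

The next result says that, once the matrices $\Sigma_c$ are given, the optimal value depends only on the distributions of the individual scores within each type. Its proof uses the replacement method of Lindeberg; see [2].

**THEOREM 3.6.** *Let $(y,h)$ and $(y',h')$ be two rows, with scores $S,S'$ and costs $\mathcal L,\mathcal L'$. Suppose $c$ is a type for both $y$ and $y'$, with the same matrices $\Sigma_c$. Suppose also that, for every fixed $t\in\mathbf R^p$,*

$$\sup_{X\in T}E\big|E[e^{it^TS(X)}-e^{it^TS'(X)}\mid c]\big|\to0. \tag{3.9}$$

*Then, under the standing assumptions, $E\min_T\mathcal L-E\min_T\mathcal L'\to0$.*

*Proof.* By Lemma 3.2(a) and (d), we may assume that $\ell$ is bounded and that $\log|T|=O(m)$. Fix $\beta$ and $\epsilon$. Let $F_k$ be the function (3.7) formed from $k$ rows of the first kind followed by $m-k$ rows of the second, and put $\Psi_k=\min_{\Theta\in\mathcal B}EF_k(\Theta)$.

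The numbers $\Psi_m$ and $\Psi_0$ are within $4\epsilon R^2+O(1/\beta)$ of the two expected minima. It therefore suffices to prove that $m|\Psi_k-\Psi_{k-1}|\to0$ for every sequence $k=k(m)$.

Let $\Theta$ attain the smaller of $\Psi_k$ and $\Psi_{k-1}$. Deleting row $k$ changes (3.7) by $O(1/m)$, so $\Theta$ satisfies the hypothesis of Lemma 3.5(b) for the remaining rows. Write $\langle\cdot\rangle$ for the average under their Gibbs measure. Then
$$\beta m|\Psi_k-\Psi_{k-1}|\le\big|E\log\langle e^{-\beta\ell(S(X))}\rangle-E\log\langle e^{-\beta\ell(S'(X))}\rangle\big|.$$

Both averages lie in a fixed compact subinterval of $(0,1]$, on which the logarithm is a uniform limit of polynomials. The $r$th power of a Gibbs average is an average over $r$ independent draws $X_1,\dots,X_r$. It is thus enough to show, for each $r$, that $(S(X_l))_{l\le r}$ and $(S'(X_l))_{l\le r}$ have asymptotically the same distribution. Both sequences are tight, so we compare characteristic functions.

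Fix $t=(t_1,\dots,t_r)$, and let $t^\circ=(\bar t,0,\dots,0)$. With the notation of Lemma 3.4, define
$$\phi=e^{(v_{t^\circ}-v_t)/2}\,\mathbf 1\{v_{t^\circ}\le L\}\le e^{L/2}.$$
This is a function of $c$ and $O$, and it is the same for both kinds of row. Apply (3.6) to $t$. Then apply it to $t^\circ$, with the weight $\phi$. Since $P(v_{t^\circ}>L)=O(1/L)$, we obtain
$$\Big|Ee^{i\sum_lt_l^TS(X_l)}-E\big[\phi\,e^{i\bar t^TS(X_1)}\big]\Big|\le\frac KL+Ke^{L/2}\big(E\|M-[\Theta\cdots\Theta]\|^2\big)^{1/2}+o(1),$$
where $K$ is independent of $m$, $\delta$, and $L$. The same bound holds for $S'$.

Because $X_1\in T$, hypothesis (3.9) gives
$$E\big[\phi\,e^{i\bar t^TS(X_1)}\big]-E\big[\phi\,e^{i\bar t^TS'(X_1)}\big]\to0.$$
Now let $m\to\infty$, then $\delta\to0$ using Lemma 3.5(b), and finally $L\to\infty$. □

When $c$ is constant, (3.9) is also necessary for the conclusion to hold for all losses and all compact subsets of $T$. To see this, take singletons and the losses $1+\cos(t^Tu)$ and $1+\sin(t^Tu)$.

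### 3.6. Statement of the Gaussian Reduction

We return to the cost (2.2). A minimum over the empty set is $+\infty$.

**THEOREM 3.7.** *Let the rows be independent copies of an admissible vector $z$, and let $T$, $\ell$, and $\rho$ satisfy the standing assumptions. The optimal value of (2.2) is obtained as follows.*

- *Choose any type $c$ for $z$. One always exists.*
- *Form the anchored costs $\mathcal L_\Theta$ in (2.4) and the sets $T_\Theta^\epsilon$ from (2.5).*
- *Define the deterministic number*
$$V^\epsilon=\inf_{\Theta\in\mathcal B}\ E\min_{X\in T_\Theta^\epsilon}\mathcal L_\Theta(X).$$

*Then*
$$\lim_{\epsilon\to0}\ \limsup_{m\to\infty}\ E\Big|\min_{X\in T}\mathcal L(X)-V^\epsilon\Big|=0.$$

*Proof.* Let $U^\epsilon=\inf_\Theta E\min_{T_\Theta^\epsilon}\mathcal L$. We first claim that $\limsup_m|U^\epsilon-V^\epsilon|\to0$ as $\epsilon\to0$. Otherwise, along a subsequence there would be $\epsilon_m\to0$ and anchors $\Theta_m$ for which the expected minima of $\mathcal L$ and $\mathcal L_{\Theta_m}$ over the nonempty set $T_{\Theta_m}^{\epsilon_m}$ stay apart. But these sets satisfy (3.9), because the integrand in (2.5) is uniformly Lipschitz in $t$. This contradicts Theorem 3.6, whose other hypotheses follow from Lemma 3.1.

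Clearly $U^\epsilon\ge E\min_T\mathcal L$. For the opposite inequality, take the center $\Theta$ and the minimizer $X$ of Lemma 3.5(a). Then
$$\mathcal L(X)\le\min_T\mathcal L+4\epsilon R^2.$$
By Lemma 3.4, $X\in T_\Theta^\epsilon$ with probability tending to one. The minima over $T$ and $T_\Theta^\epsilon$ both concentrate by Lemma 3.2(b), so
$$U^\epsilon\le E\min_T\mathcal L+4\epsilon R^2+o(1).$$
A further use of Lemma 3.2(b) completes the proof. □

Since the theorem applies to every compact subset of $T$, it also decides which deterministic sets contain near-minimizers.

## 4. Convex Costs

For convex problems, the sets $T_\Theta^\epsilon$ can be eliminated. Let $\xi$ range over all measurable $T$-valued functions of $(z_j,c_j,g_j)_{j\le m}$, and consider the convex program

$$V=\inf_\xi\ E\Big[\frac1m\sum_{j=1}^m\ell\big((E\xi)^Tz_j+(\xi-E\xi)^Tg_j\big)+\rho(\xi)\Big]. \tag{4.1}$$

Here the true rows act on the mean of the estimate, and the Gaussian rows act on its fluctuation.

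**THEOREM 4.1.** *In the setting of Theorem 3.7, assume that $T$, $\ell$, and $\rho$ are convex.*

1. *We have $E|\min_T\mathcal L-V|\to0$.*
2. *Suppose also that $\rho-\mu\|\cdot\|^2/2$ is convex for a fixed $\mu>0$. Let $\hat X$ minimize $\mathcal L$, and let $\xi$ attain (4.1) to within $o(1)$. Then, for every sequence of deterministic 1-Lipschitz functions $\varphi$,*
$$\varphi(\hat X)-E\varphi(\xi)\to0\quad\text{in probability}.$$

*Proof.* Adding $\mu\|X\|^2/2$ to $\rho$ changes both values by at most $\mu R^2/2$. We may therefore assume strong convexity throughout. Normalize $\rho$ so that its minimum is zero, attained at $X_0$, and put $v=E\min_T\mathcal L$. The trial point $X_0$ shows that $v$ and $V$ are bounded.

We first show that there is a fixed $K$ such that, for all $\xi$ and all $\Theta\in\mathcal B$,

$$V\le E\mathcal L_\Theta(\xi)+K\|E\xi-\Theta\|. \tag{4.2}$$

Assume that $\Delta=E\xi-\Theta$ is nonzero, let $\lambda=\min\{1,\|\Delta\|\}$, and use $(1-\lambda)\xi+\lambda X_0$ in (4.1). Its $j$th score is
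$$(1-\lambda)\big[\Theta^Tz_j+(\xi-\Theta)^Tg_j\big]+\lambda\Big[X_0^Tz_j+\frac{1-\lambda}\lambda\Delta^T(z_j-g_j)\Big].$$
The second bracket has a bounded second moment. Convexity and the growth bound on $\ell$ give (4.2).

Next, for a given $\Theta$, define
$$P(B)=E\min_{X\in T}\big[\mathcal L_\Theta(X)+\langle B,X-\Theta\rangle\big],$$
and let $X_B$ be the minimizer. By (3.8), $\nabla P(B)=EX_B-\Theta$. For $\sigma>0$, choose $B$ to maximize $P(B)-\sigma\|B\|^2/2$. Then $EX_B-\Theta=\sigma B$, so $\|B\|\le2R/\sigma$. By (4.2),

$$P(B)=E\mathcal L_\Theta(X_B)+\frac{\|EX_B-\Theta\|^2}\sigma\ge V-\frac{K^2\sigma}4. \tag{4.3}$$

*Upper bound on $V$.* Take $\Theta=E\hat X$ and fix $\sigma$. By Lemmas 3.5(c) and 3.4, there are $\epsilon_m\to0$ such that $\hat X\in T'=T_\Theta^{\epsilon_m}$ with probability tending to one. Theorem 3.6 gives
$$P(B)\le E\min_{X\in T'}\big[\mathcal L(X)+\langle B,X-\Theta\rangle\big]+o(1).$$
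With probability tending to one, this last minimum is at most $\mathcal L(\hat X)+\langle B,\hat X-\Theta\rangle$. The latter variable has mean $v$ and is bounded below by a fixed constant. Lemma 3.2(b) therefore gives $P(B)\le v+o(1)$. Since $\sigma$ is arbitrary, (4.3) implies $V\le v+o(1)$.

*Lower bound on $V$.* Now let $\xi$ attain (4.1) to within $o(1)$, and take $\Theta=E\xi$ and $\sigma=1/m$. Strong convexity gives
$$P(B)+\frac\mu2E\|\xi-X_B\|^2\le E\mathcal L_\Theta(\xi)=V+o(1).$$
In view of (4.3), $E\|\xi-X_B\|^2\to0$. By Lemma 3.5(c), $X_B$ is pinned at its mean, and hence at $\Theta$. Lemma 3.4 and the Lipschitz property of $D_\Theta$ now show that $\xi\in T_\Theta^{\epsilon_m}$ with probability tending to one, for some $\epsilon_m\to0$.

By Theorem 3.6 and Lemma 3.2(b), it follows that $\mathcal L_\Theta(\xi)\ge v-o_P(1)$. This variable is nonnegative, and its mean is $V+o(1)\le v+o(1)$. Consequently $V-v\to0$, which proves the first assertion. We also obtain $\mathcal L_\Theta(\xi)-v\to0$ in probability.

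*The solution.* Fix $\epsilon>0$, and let $T''=\{X\in T:\varphi(X)\le E\varphi(\xi)+\epsilon\}$. Since $\varphi$ varies by at most $2R$ on $T$,
$$P(\xi\in T'')\ge\frac\epsilon{2R+\epsilon}.$$
Thus the minimum of $\mathcal L_\Theta$ over $T''\cap T_\Theta^{\epsilon_m}$ is at most $v+o(1)$ with probability bounded away from zero. Lemma 3.2(b) and Theorem 3.6 give
$$\min_{T''}\mathcal L\le\min_T\mathcal L+o_P(1).$$
By strong convexity, the distance from $\hat X$ to $T''$ is $o_P(1)$. Hence $\varphi(\hat X)\le E\varphi(\xi)+\epsilon+o_P(1)$. The same argument applies to $-\varphi$. □

Convexity cannot simply be dropped from this theorem. In the example of Sec. 2.1 with $T=\{\pm e_1\}$, the true value is 1, while a random choice of sign in (4.1) gives $\sqrt{2/\pi}$.

### 4.1. The Min-Max Solution

We now return to (1.1). Let the rows of $[A\ \ b]$ be independent copies of $z=(a,b)$, and let $G\in\mathbf R^{m\times n}$ contain the first $n$ coordinates of the $g_j$. For $\alpha>0$, define the weights
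$$\omega_k(\alpha)=E\big[\alpha\,[(GG^T+\alpha I)^{-1}]_{11}\ \big|\ c_1=k\big]\in(0,1].$$
They depend only on the Gaussian mixture. Let $\theta_\alpha$ solve the weighted population problem

$$\mathcal R(\alpha)=\min_\theta\ E\big[\omega_c(\alpha)(a^T\theta-b)^2\big]+\frac\alpha m\|\theta\|^2, \tag{4.4}$$

and put

$$\xi_\alpha=\theta_\alpha-G^T(GG^T+\alpha I)^{-1}(A\theta_\alpha-b),\qquad\mathcal H(\alpha)=\Big(1+\frac{\eta^2}\alpha\Big)\mathcal R(\alpha). \tag{4.5}$$

Recall from [1] that a solution $\hat x$ of (1.1) with $\hat x\ne0$ and $A\hat x\ne b$ equals $x_{\hat\alpha}$, where
$$x_\alpha=(A^TA+\alpha I)^{-1}A^Tb,\qquad\hat\alpha=\frac{\eta\|A\hat x-b\|}{\|\hat x\|}.$$
The number $\hat\alpha$ is the root of the secular equation of that paper.

**THEOREM 4.2.** *Assume that $z=(a,b)$ is admissible and that $\eta^2/m$ stays between two positive constants.*

1. *The min-max value satisfies*
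$$\frac1m\min_x\big(\|Ax-b\|+\eta\|x\|\big)^2-\inf_{\alpha>0}\mathcal H(\alpha)\to0\quad\text{in probability}.$$
2. *Fix $\epsilon>0$. Let $\varphi$ be a sequence of deterministic 1-Lipschitz functions, and write $\bar\varphi(\alpha)=E\varphi(\xi_\alpha)$. On the event that $\hat\alpha$ is defined and lies in $[\epsilon m,m/\epsilon]$,*
$$\mathcal H(\hat\alpha)=\inf_{\alpha>0}\mathcal H(\alpha)+o_P(1),\qquad\varphi(\hat x)=\bar\varphi(\hat\alpha)+o_P(1).$$

*Proof.* First take a deterministic $\alpha\in[\epsilon m,m/\epsilon]$. We apply Theorem 4.1 with $X=(x,-1)$, $\ell(u)=u^2$, and $\rho=\alpha\|x\|^2/m$, where $x$ ranges over a large fixed ball. Since $\alpha\|x_\alpha\|^2\le\|b\|^2$, this ball contains $x_\alpha$ with probability tending to one.

Write the estimate in (4.1) as $\theta+y$, with $Ey=0$. Its cost is

$$\frac1mE\big[\|A\theta-b+Gy\|^2+\alpha\|\theta\|^2+\alpha\|y\|^2\big]. \tag{4.6}$$

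Ignore the constraints for the moment, and put $r=A\theta-b$. The optimal $y$ is $-G^T(GG^T+\alpha I)^{-1}r$, and it gives
$$\|r+Gy\|^2+\alpha\|y\|^2=\alpha\,r^T(GG^T+\alpha I)^{-1}r.$$
Given the true rows and their types, the distribution of $G$ is invariant under a change of sign of any row. Therefore $Ey=0$, and the off-diagonal terms of this quadratic form have mean zero. The unconstrained minimum of (4.6) is thus $\mathcal R(\alpha)$, attained at $\xi_\alpha$.

To restore the constraint, note that $\|\theta_\alpha\|^2\le\kappa/\epsilon$ and $\alpha\|y\|^2\le\|r\|^2$. By (2.1), $\|r\|^2/m$ differs from its bounded mean by $o(1)$ in $L^1$. Set $y=0$ on the event that it exceeds its mean by more than 1. This preserves $Ey=0$, places the estimate in a fixed ball, and changes the cost and $E\varphi$ by $o(1)$. Theorem 4.1 now gives

$$\frac1m\min_x\big(\|Ax-b\|^2+\alpha\|x\|^2\big)=\mathcal R(\alpha)+o_P(1),\qquad\varphi(x_\alpha)=\bar\varphi(\alpha)+o_P(1). \tag{4.7}$$

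We have $\|x_\alpha-x_{\alpha'}\|\le|\alpha-\alpha'|\,\|x_\alpha\|/\alpha'$. With probability tending to one, both random quantities in (4.7) are therefore Lipschitz in $\alpha/m\in[\epsilon,1/\epsilon]$, with a fixed constant. Since (4.7) holds for every deterministic sequence $\alpha$, the deterministic quantities have the same property up to a uniform $o(1)$. A finite grid then makes (4.7) uniform on this interval.

Let $\hat{\mathcal H}(\alpha)$ be $1+\eta^2/\alpha$ times the first random quantity in (4.7). With $\lambda=\alpha/(\alpha+\eta^2)$,
$$\hat{\mathcal H}(\alpha)=\frac1m\min_x\Big(\frac{\|Ax-b\|^2}\lambda+\frac{\eta^2\|x\|^2}{1-\lambda}\Big).$$
Its infimum over $\alpha$ is the squared min-max value divided by $m$, and it is attained at $\hat\alpha$ whenever $\hat\alpha$ is defined.

By (4.6), $\mathcal H$ is likewise an infimum of expressions $s_1/\lambda+s_2/(1-\lambda)$ with $s_1,s_2\ge0$. For either function, restricting $\lambda$ to $\{1/k,\dots,(k-1)/k\}$, with $k\ge3$, increases the infimum by a factor of at most $(1-2/k)^{-1}$. Letting $m\to\infty$ and then $k\to\infty$ proves the first assertion. The second follows from the first and the uniform version of (4.7). □

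For example, $\varphi$ may be the distance to a true parameter vector or, after scaling, the root mean-square prediction error $(E(a^Tx-b)^2)^{1/2}$.

## 5. Conclusion

We have reduced estimation over bounded sets, with independent and identically distributed rows of dimension $O(m)$, to a conditionally Gaussian problem under the single distributional condition (2.1). The distribution of the rows enters through the second-moment matrices of the types and through the distributions of individual scores. For the min-max estimate, the reduction leads to the weighted population problem (4.4) and a minimization over one scalar.

We leave the following questions open.

1. The proofs give no rates. A finite-sample version under stronger moment bounds would be useful.
2. The types and the anchor are population quantities, and we have not shown how to estimate them from data.
3. In the nonconvex case, the resulting Gaussian problem may itself be difficult to evaluate.
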